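\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}[1]{\mathsf{poly}(#1)}

\title{Computing Proportional and Max-Min Allocations on the\\ Fractional Pareto Frontier of Non-Degenerate Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact fairness guarantees for fractionally Pareto-optimal (fPO) allocations of indivisible goods and chores under additive valuations. Deciding whether some fPO allocation is proportional is NP-hard already for two agents. For non-degenerate instances, in which no cycle of value ratios has product one, the known algorithms enumerate the Pareto frontier and are polynomial only for a constant number of agents. We remove this restriction. Given a non-degenerate instance with any number of agents and a utility target for each of them, we decide in polynomial time whether an fPO allocation meets all targets. For such instances we can therefore decide whether proportionality and fPO are compatible, and maximize the minimum utility over fPO allocations exactly. Our algorithms are unconditional reductions to mean-payoff games. Their running times rely on the recently announced polynomial-time solvability of these games.

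Still assuming non-degeneracy, we extend the algorithm to allocations with at most $s$ sharings of items, at the cost of a factor $(nm)^{O(s)}$ for $n$ agents and $m$ items. For goods whose values may be zero, we decide in polynomial time whether some fPO allocation is equitable up to one good (EQ1). If so, we find one that also maximizes the minimum utility among all fPO allocations.

Finally, we prove three lower bounds for non-degenerate instances. Deciding whether a proportional fPO allocation exists is as hard as solving mean-payoff games, its version with $s$ sharings is W[2]-hard in $s$, and its analogue for envy-freeness is NP-hard.
\end{abstract}

\section{Introduction}

The oldest requirement in fair division is \textit{proportionality} \cite{steinhaus}: each of $n$ agents should get at least a $1/n$ share of her value for all the items. It is one of many requirements that prescribe a \textit{utility target} for every agent. Unequal entitlements lead to other targets, and so does the demand that nobody lose by giving up an initial endowment. Finding the highest target that all agents can reach together is the max-min (Santa Claus) problem for goods, and makespan minimization for chores.

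With indivisible items, targets may be unattainable, and it is NP-hard to find out. Most work has therefore turned to guarantees ``up to one item'', such as envy-freeness or equitability up to one good (EF1, EQ1). Garg and Murhekar \cite{GM24} studied these together with \textit{fractional Pareto-optimality} (fPO), which forbids improvements even by fractional allocations. They stressed that fPO, unlike ordinary Pareto-optimality (PO), can be verified efficiently by the participants. A relaxed guarantee, however, does not tell the participants whether an exactly fair and efficient allocation was available in their instance.

Two methods in \cite{GM24} can answer such exact questions. One tests utility vectors directly, and needs both the number of agents and the number of distinct values to be constant. The other, which follows \cite{BS24}, enumerates the fPO allocations of a \textit{non-degenerate} instance, that is, one in which no cycle of value ratios has product one. Almost all valuation matrices are non-degenerate, but the enumeration takes time $m^{O(n^2)}$ for $m$ items. This raises the following question.

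\begin{center}
\textit{Can one search the fPO allocations of a non-degenerate instance without listing them?}
\end{center}

In this paper we show that one can, for every fairness requirement given by utility targets. The instance may contain both goods and chores, and the number of agents is part of the input. For non-degenerate instances we decide in polynomial time whether an fPO allocation meets given targets, list all such allocations with polynomial delay, and maximize the minimum utility over fPO allocations exactly.

Neither of the two restrictions makes the problem easy by itself. With identical valuations every allocation is fPO, and proportionality for two agents is \textsc{Partition}. Without fPO, the max-min and makespan problems are hard to approximate within a constant factor \cite{BD05,LST90}, and such a gap survives a small perturbation that makes the instance non-degenerate.

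Our approach is to search over the welfare weights that support an allocation. Under non-degeneracy one may assume that the weights leave no ties, so that they determine the allocation. Whether an agent meets her target is then a monotone function of statements of the form ``my weight exceeds yours by at least this factor''. We express this function as a small monotone circuit, and the circuits of all agents together form a \textit{mean-payoff game}. Polynomial-time solvability of these games was announced in 2026 (see \cite{MPG26}), and all our running times use it as a black box. We also give a reduction in the opposite direction, so this dependence cannot be avoided.

We next allow a few items to be shared, as proposed by Sandomirskiy and Segal-Halevi \cite{SS22}. Agents who share items have fixed relative weights. We show that their joint requirement is again monotone, so that they act as a single vertex of the game. For non-degenerate instances this gives time $(nm)^{O(s)}$ times a polynomial, for $s$ sharings. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(s)$.

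We also return to EQ1. The guarantees of \cite{FSVX19,GM24} need positive values, since otherwise an EQ1+fPO allocation may not exist. For non-degenerate instances of goods with zero values allowed, we decide existence in polynomial time. We further show that, whenever EQ1 is attainable in such an instance, it does not lower the best minimum utility available among fPO allocations. Table~\ref{tab:results} lists our results.

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|}\hline
Problem (non-degenerate instances) & Complexity & Theorems\\\hline\hline
fPO with targets, e.g.\ proportional & $\poly{L}$; equivalent to MPG & \ref{thm:main}, \ref{thm:mpg-hard}\\\hline
Max-min utility over fPO allocations & $\poly{L}$ & \ref{thm:main}\\\hline
fPO with targets and $\le s$ sharings & $(nm)^{O(s)}\poly{L}$; W[2]-hard & \ref{thm:sharing}, \ref{thm:w2}\\\hline
EQ1+fPO for goods, zeros allowed & $\poly{L}$ & \ref{thm:eq1}\\\hline
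Envy-free and fPO & NP-hard & \ref{thm:ef}\\\hline
\end{tabular}
\caption{Results for additive valuations and any number of agents. Here $L$ is the input length and MPG is the problem of solving mean-payoff games. The upper bounds use Theorem~\ref{thm:mpg}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Exact fairness with fPO.} The closest work is \cite{SS22}. For fixed $n$, it finds a proportional or envy-free fPO allocation with the fewest sharings in $O(m^{n(n-1)/2+2})$ operations. Its non-degeneracy condition concerns only pairs of agents, and is weaker than the condition of \cite{BS24,GM24} that we use. Enumeration for fixed $n$ is also the method of the recent exact algorithm in \cite{GSW26}. For unbounded $n$, Misra and Sethia \cite{MS21} showed that envy-freeness with fPO is NP-hard even when the pairwise degeneracy is constant. Theorem~\ref{thm:ef} is a version of their result under the stronger condition. We know of no earlier polynomial-time algorithm for the target problem on non-degenerate instances with unbounded $n$.

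\paragraph{Fairness up to one item.} EF1+fPO allocations of goods exist \cite{BKV18}. Shah \cite{Shah27} proves that computing one for chores is PPAD-complete, and describes a 2026 strongly polynomial algorithm for goods (cited there as [DIM$^+$26]) that also searches over agent weights. Proportionality and max-min fairness can be achieved up to one item, together with fPO, by rounding fractional solutions \cite{AMS20,JS23}. Freeman et al.\ \cite{FSVX19} showed that deciding whether an EQ1+PO allocation exists is NP-hard when values may be zero.

\paragraph{Techniques.} The correspondence between min-max inequalities and mean-payoff games is well known \cite{MSS04,AGG12}, and Lemma~\ref{lem:solver} is a form of it. Small monotone circuits for weighted threshold functions are due to Beimel and Weinreb \cite{BW06}. We include proofs of both facts. The least solution used in Section~\ref{sec:eq1} is analogous to the minimum equilibrium prices of an ascending auction \cite{DGS86}.

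\section{Preliminaries}

\paragraph{Problem setting.} An instance consists of agents $N=[n]$ with $n\ge2$, items $M=[m]$, and integers $v_{ij}$ of arbitrary sign, given in binary. Rational values can be scaled to integers. Valuations are additive: $v_i(S)=\sum_{j\in S}v_{ij}$. We write $L$ for the input length.

Item $j$ is a \textit{good} if $\max_i v_{ij}>0$, and a \textit{chore} if $\max_i v_{ij}<0$. We set $\sigma_j=1$ for goods and $\sigma_j=-1$ for chores. Any other item goes to agents who value it at zero in every fPO allocation. Once the targets are fixed such items can be set aside, and we assume that there are none. Let $N_j=\{i:\sigma_jv_{ij}>0\}$. In an \textit{instance of goods}, all values are non-negative.

\paragraph{Allocation.} An \textit{allocation} $\x$ is a partition $(\x_1,\dots,\x_n)$ of $M$. A \textit{fractional allocation} is a matrix $\z\ge0$ with $\sum_i z_{ij}=1$ for all $j$, and it gives agent $i$ utility $v_i(\z_i)=\sum_j v_{ij}z_{ij}$. The \textit{holders} of $j$ form the set $H_j=\{i:z_{ij}>0\}$. Item $j$ is \textit{shared} if $|H_j|>1$, and the number of \textit{sharings} is $\sum_j(|H_j|-1)$. Allocations are integral unless we call them fractional.

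\paragraph{Fairness notions.} A fractional allocation \textit{meets the targets} $\theta\in\mathbb Q^n$ if $v_i(\z_i)\ge\theta_i$ for all $i$. It is \textit{proportional} if it meets the targets $v_i(M)/n$. An allocation $\x$ is \textit{envy-free} if $v_i(\x_i)\ge v_i(\x_h)$ for all $i,h$. An allocation of goods is \textit{EQ1} if, whenever $\x_h\ne\emptyset$, some $j\in\x_h$ has $v_h(\x_h\setminus\{j\})\le\min_i v_i(\x_i)$.

\paragraph{Pareto-optimality.} A fractional allocation is \textit{fPO} if no fractional allocation is at least as good for every agent and better for one. We use the classical description by welfare weights.

\begin{lemma}[{\cite[Lemma 2.3]{SS22}}]\label{lem:weights}
A fractional allocation $\z$ is fPO if and only if there are $\lambda_1,\dots,\lambda_n>0$ such that $z_{ij}>0$ implies $\lambda_iv_{ij}\ge\lambda_hv_{hj}$ for all $h\in N$.
\end{lemma}

In particular, an fPO allocation has $H_j\subseteq N_j$, and only the comparisons within $N_j$ matter. A \textit{pattern} is a family of non-empty sets $H_j\subseteq N_j$, one for each item. It is \textit{efficient} if the fractional allocations with these holders are fPO.

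\paragraph{Non-degeneracy.} Let $G$ be the bipartite graph that joins item $j$ to the agents of $N_j$. A cycle $C=(i_1,j_1,\dots,i_r,j_r)$ of $G$ has $r\ge2$ distinct agents and $r$ distinct items. With $i_{r+1}=i_1$, put
\[
\pi(C)=\prod_{t=1}^r\frac{v_{i_tj_t}}{v_{i_{t+1}j_t}}>0 .
\]

\begin{definition}[\cite{BS24,GM24}]
An instance is \textit{non-degenerate} if $\pi(C)\neq1$ for every cycle $C$ of $G$.
\end{definition}

Among real matrices with a given sign pattern, the degenerate ones have measure zero. We treat non-degeneracy as a promise on the input (see Remark~\ref{rem:degenerate}).

\begin{example}\label{ex:small}
Two agents value goods $1,2,3$ at $(4,6,2)$ and $(2,6,4)$. The three ratios differ, so the instance is non-degenerate. The fPO allocations give a prefix of the goods to agent 1, with utilities $(0,12)$, $(4,10)$, $(10,4)$ and $(12,0)$. None is proportional. Giving only good 2 to agent 1 is proportional, but not fPO. With one sharing, of good 2, the fPO utilities $(7,7)$ are attainable.
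\end{example}

\paragraph{Difference constraints.} A system of inequalities $y_u\ge y_w+c$ is solvable if and only if the constants have sum at most zero along every simple directed cycle. If the constants are integers, a solvable system has an integer solution.

\paragraph{Mean-payoff games.} A game is a directed graph with integer edge weights in binary, in which each vertex has an outgoing edge and belongs to one of two players, Max and Min. A \textit{strategy} of Min keeps one outgoing edge at each of her vertices and deletes the others. Min \textit{wins from} $u$ if under some strategy no cycle of positive weight is reachable from $u$. By positional determinacy \cite{EM79}, this says that the mean-payoff value of $u$ is at most zero, and one strategy works for all vertices from which Min wins. The problem MPG asks whether Min wins from a given vertex.

\begin{theorem}[see \cite{MPG26}]\label{thm:mpg}
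MPG can be solved in deterministic polynomial time.
\end{theorem}

Theorem~\ref{thm:mpg} comes from a recent preprint whose proof we have not checked. We use it only in Lemma~\ref{lem:solver}. Without it, all our time bounds hold for algorithms with an MPG oracle. With the earlier algorithm of \cite{OAI26} in its place, our polynomial bounds become quasi-polynomial.

\section{Describing fPO allocations by monotone systems}\label{sec:systems}

We first replace welfare weights by integers that approximate their scaled logarithms. Let $v_{max}=\max_{i,j}|v_{ij}|$ and $D=4n\,v_{max}^n$. For every edge $(i,j)$ of $G$, compute in polynomial time an integer $b_{ij}$ with $\big|b_{ij}-D\ln|v_{ij}|\big|\le1$. For a cycle $C$, let $b(C)=\sum_t(b_{i_tj_t}-b_{i_{t+1}j_t})$.

\begin{lemma}\label{lem:gap}
If $\pi(C)\neq1$, then $b(C)$ has the sign of $\ln\pi(C)$, and $|b(C)|\ge2n$.
\end{lemma}
\begin{proof}
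The number $\pi(C)$ is a ratio of two distinct positive integers, each at most $v_{max}^n$. Hence $|\ln\pi(C)|\ge v_{max}^{-n}$ and $|D\ln\pi(C)|\ge4n$. Also $|b(C)-D\ln\pi(C)|\le2n$.
\end{proof}

For $y\in\R^n$, the \textit{bid} of $i\in N_j$ for item $j$ is $\sigma_j(y_i+b_{ij})$. Let $B_j(y)$ be the set of highest bidders for $j$. The next lemma shows that ties are needed only for shared items.

\begin{lemma}\label{lem:patterns}
For a pattern $(H_j)$ of a non-degenerate instance, the following are equivalent:
\begin{enumerate}
\item[(a)] the pattern is efficient;
\item[(b)] some $y\in\R^n$ has $H_j\subseteq B_j(y)$ for all $j$;
\item[(c)] some $y\in\Z^n$ has $H_j=B_j(y)$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given numbers $a_{ij}$ and $\gamma$, consider the following constraints on unknowns $y_i$ and $q_j$:
\[
\sigma_j(y_i+a_{ij}-q_j)=0\quad(i\in H_j),\qquad
\sigma_j(y_i+a_{ij}-q_j)\le-\gamma\quad(i\in N_j\setminus H_j).
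\]
These are difference constraints. By Lemma~\ref{lem:weights} with $y_i=\ln\lambda_i$, statement (a) says that they are solvable for $a_{ij}=\ln|v_{ij}|$ and $\gamma=0$. Statement (b) is the case $a=b$, $\gamma=0$, and statement (c) is the case $a=b$, $\gamma=1$.

The three systems have the same constraint digraph. A directed cycle of length two comes from an equality and has weight zero. Any other simple directed cycle follows a cycle $C$ of $G$. Orient $C$ so that its constraints are $q_{j_t}\ge y_{i_t}+a_{i_tj_t}$ and $y_{i_{t+1}}\ge q_{j_t}-a_{i_{t+1}j_t}$, with $\gamma$ added to the right side of $e\le2n$ of them. Its weights in the three systems are $\ln\pi(C)$, $b(C)$ and $b(C)+e$. By non-degeneracy and Lemma~\ref{lem:gap}, each of these is at most zero exactly when $\pi(C)<1$.
\end{proof}

Let $X(y)$ be the allocation that gives each item to its highest bidder of smallest index. By Lemma~\ref{lem:patterns}, every $X(y)$ is fPO, and every fPO allocation equals $X(y)$ for an integer vector $y$. We now describe the conditions on $y$ that we can solve.

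\begin{definition}[Monotone system]
An \textit{atom with subject $i$} is an inequality $y_i\ge y_h+c$ with $c\in\Z$. We allow $h=i$, which gives the constants true and false. A \textit{condition with subject $i$} is a circuit of AND and OR gates whose inputs are atoms with subject $i$. A \textit{monotone system} is a list of conditions, possibly with different subjects. A \textit{solution} is an integer vector that makes all of them true.
\end{definition}

\begin{lemma}\label{lem:solver}
Solvability of a monotone system can be decided in polynomial time. If it is solvable, then for every integer vector $\hat y$ there is a coordinatewise least solution $y\ge\hat y$, and it can be computed in polynomial time.
\end{lemma}
\begin{proof}
Build a game with a vertex for each variable, gate and atom. The atom $y_i\ge y_h+c$ has a single edge, of weight $c$, to variable $h$. A gate has edges of weight zero to its inputs. A variable has edges of weight zero to itself and to the outputs of the conditions of which it is the subject. Min owns the OR gates, and Max owns all other vertices.

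Call an integer labeling $\varphi$ of the vertices a \textit{potential} if $\varphi(u)\ge\varphi(w)+c$ holds for every edge $(u,w)$ of weight $c$ leaving a Max vertex, and for some edge leaving each Min vertex. Given $y$, assign the number $y_h+c$ to the atom $y_i\ge y_h+c$, and evaluate AND as maximum and OR as minimum. By induction, a gate in a condition with subject $i$ is true exactly when $y_i$ is at least its number. Thus these numbers extend any solution $y$ to a potential. Conversely, a potential is at least these numbers on all atoms and gates, so its restriction to the variables is a solution.

If a potential exists, Min keeps edges that satisfy the inequality, and no positive cycle remains. Conversely, suppose that a strategy leaves no positive cycle. Then the largest weight of a walk from $u$, the empty walk included, is a potential. Its values lie in $[0,\Gamma]$, where $\Gamma$ is the number of vertices times the largest absolute weight. So the system is solvable exactly when Min wins from every vertex, and Theorem~\ref{thm:mpg} applies.

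Solutions are preserved by adding a constant to all coordinates. They are also closed under coordinatewise minimum: if $\min(y_i,y'_i)=y_i$, then each atom with subject $i$ that is true at $y$ is true at $\min(y,y')$. Hence the least solution above $\hat y$ exists, and its entries are at most $\max_h\hat y_h+\Gamma$. To test whether its $i$th entry is at most $\tau$, add a variable $y_0$ and the one-atom conditions $y_0\ge y_i-\tau$ and $y_h\ge y_0+\hat y_h$ for all $h$. Binary search then finds every entry.
\end{proof}

A utility target is a threshold condition with coefficients in binary. It may have exponentially many minimal satisfying bundles, but it has a small circuit.

\begin{lemma}[\cite{BW06}]\label{lem:threshold}
Given rationals $a_1,\dots,a_p\ge0$ and $\tau$, one can construct in polynomial time a circuit of AND gates, OR gates and constants that decides $\sum_t a_t\xi_t\ge\tau$ on inputs $\xi\in\{0,1\}^p$.
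\end{lemma}
\begin{proof}
We may assume that the data are integers and $\tau\ge1$. Choose $\ell$ with $2^\ell$ larger than all of them, and put $a_0=2^\ell-\tau$ and $\xi_0=1$. Let $a_{t,r}$ be bit $r$ of $a_t$, and define carries by $\kappa_0=0$ and
\[
\kappa_{r+1}=\Big\lfloor\tfrac12\Big(\kappa_r+\sum_{t=0}^p a_{t,r}\xi_t\Big)\Big\rfloor .
\]
Then $\kappa_r\le p+1$ and $\kappa_\ell=\lfloor2^{-\ell}\sum_{t=0}^pa_t\xi_t\rfloor$, so we must decide $\kappa_\ell\ge1$. Represent $\kappa_r$ by the bits $[\kappa_r\ge q]$ for $q\in[p+1]$. Now $\kappa_{r+1}\ge q$ holds exactly when at least $2q$ are true among these bits and the $\xi_t$ with $a_{t,r}=1$. Such a count has a monotone circuit of quadratic size: at least $q$ of the first $k$ bits are true if and only if at least $q$ of the first $k-1$ are, or at least $q-1$ of them are and bit $k$ is true.
\end{proof}

\section{Finding fPO allocations that meet given targets}\label{sec:targets}

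We now give the main algorithm. Fix a non-degenerate instance and targets $\theta$. A \textit{template} is a set $T\subseteq M$ together with a non-empty set $H_j\subseteq N_j$ for each $j\in T$, such that the edges $(i,j)$ with $j\in T$ and $i\in H_j$ form a forest. The items of $T$ are to be divided within the sets $H_j$, and all other items are to remain whole. The basic problem without sharing is the case $T=\emptyset$.

The components of the forest partition the agents into \textit{groups}, with an isolated agent forming her own group. Choose a \textit{leader} $k$ in each group and set $\lambda_k=1$ and $o_k=0$. Since there are no cycles, the equations
\[
\lambda_iv_{ij}=\lambda_hv_{hj},\qquad o_i+b_{ij}=o_h+b_{hj}\qquad(j\in T,\ i,h\in H_j)
\]
determine rationals $\lambda_i>0$ and integers $o_i$, all of polynomial length. For $j\in T$, let $p_j$ be the common value of $\lambda_iv_{ij}$ over $i\in H_j$. For a subset $A$ of a group, put
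\[
R(A)=\sum_{\substack{j\in T\text{ a good}\\H_j\cap A\neq\emptyset}}p_j+\sum_{\substack{j\in T\text{ a chore}\\H_j\subseteq A}}p_j .
\]
This is the largest weighted utility that $A$ can obtain from $T$. Finally, let $u_i(y)=v_i(X_i(y)\setminus T)$. Algorithm~\ref{alg:targets} looks for an integer vector $y$ such that
\begin{align}
H_j&\subseteq B_j(y)&&\text{for all }j\in T,\label{eq:tie}\\
\sum_{i\in A}\lambda_i\big(\theta_i-u_i(y)\big)&\le R(A)&&\text{for every non-empty subset $A$ of a group.}\label{eq:hall}
\end{align}
For $T=\emptyset$, these constraints simply say that $X(y)$ meets the targets.

\begin{algorithm}[t]
\caption{Completing a template to an fPO allocation that meets the targets}\label{alg:targets}
\textbf{Input:} Non-degenerate instance, targets $\theta$, template $(H_j)_{j\in T}$\\
\textbf{Output:} A fractional fPO allocation meeting $\theta$, or ``fail''
\begin{algorithmic}[1]
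\State Compute $b$, the groups, $\lambda$, $o$ and $p$
\State Write \eqref{eq:tie} and \eqref{eq:hall} as a monotone system \Comment{Lemma~\ref{lem:encode}}
\If{the system has no solution} \Return ``fail'' \EndIf
\State Find a solution $y$, and allocate the items outside $T$ as in $X(y)$
\State Divide each $j\in T$ within $H_j$ so that $\theta$ is met \Comment{Linear program, Lemma~\ref{lem:hall}}
\State \Return the resulting fractional allocation
\end{algorithmic}
\end{algorithm}

\begin{example}
Take Example~\ref{ex:small} with $\theta=(6,6)$. For $T=\emptyset$, each agent's condition is ``win good 2, or win both other goods''. An agent who wins both other goods also wins good 2, so the system has no solution. For $T=\{2\}$ and $H_2=\{1,2\}$, we have $\lambda=(1,1)$ and $p_2=6$. Constraint \eqref{eq:tie} forces $u_1(y)=u_2(y)=4$, and \eqref{eq:hall} reads $2\le6$, $2\le6$ and $4\le6$.
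\end{example}

We first show that \eqref{eq:hall} correctly eliminates the fractions.

\begin{lemma}\label{lem:hall}
Allocate the items outside $T$ as in $X(y)$. The items of $T$ can be divided within the sets $H_j$ so that $\theta$ is met if and only if \eqref{eq:hall} holds.
\end{lemma}
\begin{proof}
Groups can be treated separately. Fix a group $K$, let $j$ range over the items of $T$ in its component, and put $d_i=\lambda_i(\theta_i-u_i(y))$. We need fractions with $\sum_jp_jz_{ij}\ge d_i$ for all $i\in K$. Summing over $i\in A$ shows that \eqref{eq:hall} is necessary.

Suppose that no such fractions exist. The vectors $(\sum_jp_jz_{ij})_{i\in K}$ then form a polytope disjoint from $d+\R^K_{\ge0}$. By separation, some $\alpha\in\R^K_{\ge0}$ satisfies
\[
\sum_{i\in K}\alpha_id_i>\sum_j\max_{i\in H_j}\alpha_ip_j .
\]
Let $A_t=\{i\in K:\alpha_i>t\}$. The left side equals $\int_0^\infty\sum_{i\in A_t}d_i\,dt$. On the right, a good contributes $p_j\max_{i\in H_j}\alpha_i$ and a chore contributes $p_j\min_{i\in H_j}\alpha_i$. So the right side equals $\int_0^\infty R(A_t)\,dt$, and some $A_t$ violates \eqref{eq:hall}.
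\end{proof}

A constraint in \eqref{eq:hall} involves several agents, whereas a condition must have a single subject. The ties in \eqref{eq:tie} resolve this.

\begin{lemma}\label{lem:encode}
If every group has at most $g$ agents, then a monotone system whose solutions are the integer vectors satisfying \eqref{eq:tie} and \eqref{eq:hall} can be constructed in time $2^g\poly{L}$.
\end{lemma}
\begin{proof}
Constraint \eqref{eq:tie} consists of the inequalities $\sigma_j(y_i+b_{ij})\ge\sigma_j(y_h+b_{hj})$ for $j\in T$, $i\in H_j$ and $h\in N_j$. Each is an atom, with subject $i$ for a good and subject $h$ for a chore. We list them as separate conditions.

For $i\in N_j$, let $f_{ij}(y)\in\{0,1\}$ indicate that in $X(y)$ agent $i$ receives $j$ if it is a good, or avoids $j$ if it is a chore. Write $[\cdot]$ for the indicator of a statement. For integer $y$,
\begin{equation}\label{eq:f}
f_{ij}(y)=
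\begin{cases}
\bigwedge_{h\in N_j\setminus\{i\}}\big(y_i\ge y_h+b_{hj}-b_{ij}+[h<i]\big)&\text{for a good }j,\\[2pt]
\bigvee_{h\in N_j\setminus\{i\}}\big(y_i\ge y_h+b_{hj}-b_{ij}+[h>i]\big)&\text{for a chore }j.
\end{cases}
\end{equation}
In both cases all atoms have subject $i$. Moreover,
\[
u_i(y)=\sum_{j\notin T\text{ a chore}}v_{ij}+\sum_{j\notin T:\ i\in N_j}|v_{ij}|\,f_{ij}(y).
\]
Hence the constraint for $A$ is a lower bound on a non-negative combination of the $f_{ij}(y)$ with $i\in A$. Lemma~\ref{lem:threshold} turns it into a monotone circuit whose atoms have their subjects in $A$.

Let $k$ be the leader of the group containing $A$. Constraint \eqref{eq:tie} implies $y_i=y_k+o_i$ throughout the group. We may therefore replace the left side $y_i$ of each atom in this circuit by $y_k+o_i$, without changing the solutions of the whole system. The circuit becomes a condition with subject $k$. There are at most $n2^g$ sets $A$.
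\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:targets} runs in time $2^{O(g)}\poly{L}$. Any fractional allocation that it returns is fPO, meets $\theta$, divides each $j\in T$ within $H_j$, and shares no other item. It does not fail if some fractional fPO allocation meets $\theta$, has holders exactly $H_j$ for each $j\in T$, and shares no other item.
\end{lemma}
\begin{proof}
The running time follows from Lemmas~\ref{lem:solver} and~\ref{lem:encode}. Given a solution $y$, Lemma~\ref{lem:hall} provides the required division. Every holder of every item is a highest bidder at $y$, so the output is fPO by Lemma~\ref{lem:patterns}.

Now let $\z$ be as in the last statement. By Lemma~\ref{lem:patterns}(c), there is an integer $y$ at which the highest bidders for each item are exactly its holders in $\z$. Then \eqref{eq:tie} holds, and $X(y)$ agrees with $\z$ outside $T$. Lemma~\ref{lem:hall} gives \eqref{eq:hall}.
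\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For non-degenerate additive instances of goods and chores with any number of agents, one can:
\begin{enumerate}
\item[(i)] find in polynomial time an fPO allocation that meets given targets, or decide that none exists;
\item[(ii)] find in polynomial time an allocation that maximizes $\min_iv_i(\x_i)$ among fPO allocations;
\item[(iii)] list all fPO allocations that meet given targets, with polynomial delay.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{lem:correct} with $T=\emptyset$. For (ii), use binary search on a common integer target in $[-mv_{max},mv_{max}]$. For (iii), note that an assignment of the first $t$ items is a template with $g=1$. Lemma~\ref{lem:correct} decides whether it extends to an fPO allocation meeting the targets. A depth-first search that enters only extendable assignments makes $O(nm)$ tests between outputs.
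\end{proof}

Part (i) covers proportionality, with equal or unequal entitlements. It also decides whether a given allocation can be replaced by an fPO allocation in which nobody loses. For chores, part (ii) minimizes the makespan on unrelated machines among fPO schedules.

\begin{theorem}\label{thm:sharing}
Given a non-degenerate additive instance of goods and chores, targets $\theta$ and an integer $s\ge0$, one can find a fractional fPO allocation that meets $\theta$ with at most $s$ sharings, or decide that none exists, in time $(nm)^{O(s)}\poly{L}$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:targets} on every template with all $|H_j|\ge2$ and $\sum_{j\in T}(|H_j|-1)\le s$. Such a template has at most $2s$ edges, so there are at most $(nm+1)^{2s}$ of them. Its groups have at most $s+1$ agents. Any output has at most $s$ sharings.

Conversely, suppose that a suitable $\z$ exists. A cycle $C$ of edges between items and their holders would have $\pi(C)=1$, by Lemma~\ref{lem:weights}. So the shared items of $\z$ and their holders form one of the templates, and on it the algorithm does not fail.
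\end{proof}

\begin{remark}\label{rem:degenerate}
The implication from (b) to (a) in Lemma~\ref{lem:patterns} holds for every instance, because $\pi(C)>1$ implies $b(C)>0$. Thus, even on a degenerate instance, whatever Algorithm~\ref{alg:targets} returns is fPO and meets the targets. Only a negative answer depends on the promise.
\end{remark}

\section{Finding EQ1+fPO allocations when values may be zero}\label{sec:eq1}

Consider a non-degenerate instance of goods. EQ1 bounds utilities from above as well as from below, so it is not a target requirement. We show that the two kinds of bounds can be solved separately and then combined.

Let $\mu$ be the largest minimum utility of an fPO allocation. Call a bundle $S$ \textit{light} for agent $i$ if $v_i(S\setminus\{j\})\le\mu$ for some $j\in M$. Subsets of light bundles are light. If $S$ is light and non-empty, then $j$ can be chosen in $S$. In an EQ1+fPO allocation every bundle is light for its owner, since the minimum utility is at most $\mu$. Algorithm~\ref{alg:eq1} shows that it suffices to have any fPO allocation with light bundles.

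\begin{algorithm}[t]
\caption{Computing an EQ1 allocation that is max-min optimal among fPO allocations}\label{alg:eq1}
\textbf{Input:} Non-degenerate instance of goods\\
\textbf{Output:} An EQ1+fPO allocation with minimum utility $\mu$, or ``none''
\begin{algorithmic}[1]
\State Compute $\mu$ \Comment{Theorem~\ref{thm:main}}
\State Find $y^0\in\Z^n$ such that all bundles of $X(y^0)$ are light; if there is none, \Return ``none''
\State $\delta\gets1/n^2$, and $\hat y_i\gets y^0_i+(n-i)/n$ for all $i$
\State $y\gets$ the least vector in $(\delta\Z)^n$ with $y\ge\hat y$ and $v_i(X_i(y))\ge\mu$ for all $i$
\State \Return $X(y)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:eq1-time}
The vector in Line 4 exists, and Algorithm~\ref{alg:eq1} runs in polynomial time.
\end{lemma}
\begin{proof}
The negation of $y_i\ge y_h+c$ is $-y_i\ge-y_h+1-c$. By \eqref{eq:f}, the event that $i\in N_j$ does not receive $j$ is therefore a condition with subject $i$ in the variables $-y$. Her bundle is light if and only if, for some $j$, the goods other than $j$ that she does not receive are worth at least $v_i(M\setminus\{j\})-\mu$. Lemmas~\ref{lem:solver} and~\ref{lem:threshold} thus implement Line 2.

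For Line 4, multiply $y$, $\hat y$ and $b$ by $n^2$, which does not change $X(y)$. The targets give a monotone system as in Lemma~\ref{lem:encode}. It is solvable by the definition of $\mu$ and Lemma~\ref{lem:patterns}(c), so Lemma~\ref{lem:solver} applies.
\end{proof}

The purpose of the shift in Line 3 is that an agent who has been raised above $\hat y_i$ loses only one good by moving down one step.

\begin{lemma}\label{lem:light}
Every bundle of the returned allocation is light.
\end{lemma}
\begin{proof}
The bids at $y^0$ are integers, and the shifts lie in $[0,1)$ and decrease with the index. Hence $X(\hat y)=X(y^0)$. Let $Z=\{i:y_i=\hat y_i\}$. For $i\in Z$, only other agents bid more at $y$ than at $\hat y$. So $X_i(y)\subseteq X_i(y^0)$, and this bundle is light.

For $i\notin Z$, let $y'$ be $y$ with coordinate $i$ lowered by $\delta$. Then $y'\ge\hat y$, and no other agent loses a good. By minimality of $y$, we have $v_i(X_i(y'))<\mu$. Thus $J_i=X_i(y)\setminus X_i(y')$ is non-empty, and it suffices to prove $|J_i|=1$. If $j\in J_i$ passes to agent $h$ at $y'$, then
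\begin{equation}\label{eq:tight}
0\le(y_i+b_{ij})-(y_h+b_{hj})\le\delta .
\end{equation}
Form an undirected multigraph on $N$ with an edge $\{i,h\}$ for each $i\notin Z$ and $j\in J_i$. Distinct edges correspond to distinct goods.

This multigraph has no cycle. Otherwise, adding \eqref{eq:tight} around it with the appropriate signs would give a cycle $C$ of $G$ with $|b(C)|\le n\delta$, contrary to Lemma~\ref{lem:gap}. Nor does a path join two distinct agents $a,a'\in Z$. Adding along such a path would put $\hat y_a-\hat y_{a'}$ within $(n-1)\delta<1/n$ of an integer, whereas by Line 3 its distance from every integer is at least $1/n$.

The multigraph is therefore a forest with at least $|Z|$ components, and has at most $n-|Z|$ edges. Each of the $n-|Z|$ agents outside $Z$ contributes at least one edge, so each contributes exactly one.
\end{proof}

The returned allocation is fPO, gives everyone at least $\mu$, and has only light bundles. Hence it is EQ1. The answer ``none'' is correct because every fPO allocation has the form $X(y^0)$. This proves:

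\begin{theorem}\label{thm:eq1}
For a non-degenerate additive instance of goods, possibly with zero values, one can decide in polynomial time whether an EQ1+fPO allocation exists. If it does, then some EQ1+fPO allocation maximizes the minimum utility among all fPO allocations, and one can be found in polynomial time.
\end{theorem}

\section{Hardness for non-degenerate instances}\label{sec:hard}

We now show that the use of games, the dependence on $s$, and the exclusion of envy-freeness are all necessary. The instances below consist of goods, and values that are not mentioned are zero. The following lemma keeps two of the constructions non-degenerate.

\begin{lemma}\label{lem:rho}
Let $c_1,\dots,c_Q$ be integers with $W=\max_t|c_t|\ge1$. Put $\eta=1/(2QW^2)$ and $\rho_t=1+\eta c_t\in[\frac12,\frac32]$. If $\epsilon\in\{-1,0,1\}^Q$ and $\sum_t\epsilon_tc_t\neq0$, then $\sum_t\epsilon_t\ln\rho_t$ has the sign of $\sum_t\epsilon_tc_t$.
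\end{lemma}
\begin{proof}
For $|x|\le1/2$ we have $|\ln(1+x)-x|\le x^2$. So $\sum_t\epsilon_t\ln\rho_t$ is within $Q\eta^2W^2=\eta/2$ of $\eta\sum_t\epsilon_tc_t$.
\end{proof}

\begin{theorem}\label{thm:mpg-hard}
MPG reduces in polynomial time to deciding whether a non-degenerate instance of goods has a proportional fPO allocation. The two problems are thus equivalent under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
\textit{From a game to clauses.} Consider a game with $\nu$ vertices, absolute weights at most $W\ge1$, and start vertex $u_0$. An edge $(u,w)$ of weight $c$ gives the atom $y_u\ge y_w+c$. A Max vertex gets one clause per outgoing edge. A Min vertex gets one clause, the disjunction of its edge atoms. To each clause with subject $u$, add the alternative $y_u\ge y_{u_0}+\nu W$.

Suppose that Min wins from $u_0$, and fix her strategy. For $u$ reachable from $u_0$, let $y_u$ be the largest weight of a walk from $u$. For all other $u$, put $y_u=y_{u_0}+\nu W$. This satisfies the clauses. Conversely, given a solution, let Min keep an edge with a true atom wherever she has one. By induction, a vertex at distance $t<\nu$ from $u_0$ has $y_u\le y_{u_0}+tW$, so its added alternative is false and all its remaining edges have true atoms. Thus no positive cycle is reachable. Hence the clauses are solvable exactly when Min wins from $u_0$.

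\textit{From clauses to targets.} Number the occurrences of atoms as $y_{u_t}\ge y_{w_t}+c_t$ for $t\in[Q]$. Put $c'_t=2^Qc_t-2^{t-1}$, and obtain $\rho_t$ from the $c'_t$ by Lemma~\ref{lem:rho}. Every non-empty signed sum of distinct terms $c'_t$ is non-zero modulo $2^Q$. Also, a non-empty set of atoms has $\prod\rho_t<1$ if $\sum c_t\le0$, and $\prod\rho_t>1$ otherwise.

Create an agent for each vertex and each clause. Each clause has a \textit{large} good, worth $2Q$ to the clause agent and to its subject. Each atom $t$ has a \textit{small} good, worth $1$ to its clause agent and $\rho_t$ to $w_t$. A clause agent values only one large good, so every cycle contains a small good. Lemma~\ref{lem:rho} then shows that the instance is non-degenerate.

A clause agent has target $1$, and a vertex agent's target is the total value of her large goods. Her small goods are together worth less than $2Q$. So the targets are met exactly when the vertex agents hold all their large goods and each clause agent holds one of her small goods.

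Suppose that an fPO allocation does this, with weights $\lambda$ from Lemma~\ref{lem:weights}. Each clause $P$ then has an atom $t$ with $\lambda_{u_t}\ge\lambda_P\ge\rho_t\lambda_{w_t}$. Every directed cycle of these atoms has $\prod\rho_t\le1$, hence $\sum c_t\le0$, so the clauses are solvable. Conversely, given a solution, select a true atom in each clause. Every directed cycle of selected atoms has $\prod\rho_t<1$. So there are positive weights with $\lambda_{u_t}>\rho_t\lambda_{w_t}$ for all selected $t$. Choose each $\lambda_P$ strictly between the two sides of its inequality, and allocate by highest weighted value. The result is fPO and meets the targets.

\textit{From targets to proportionality.} For each agent $i$, add a good $g_i$ and a new agent who values only $g_i$. Add further agents, each valuing only a good of her own, until $n>3Q$. Let $i$ value $g_i$ at $n\theta_i$ minus her value for the original goods. This is positive, since the original goods are worth at most $3Q$ to a clause agent and less than $2\theta_i$ to a vertex agent. The proportional share of $i$ is now $\theta_i$, and no cycle was created. In a proportional allocation, each new agent holds her good. Giving the new agents large weights makes this compatible with any fPO allocation of the original instance.
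\end{proof}

For the next result, recall that \textsc{Hitting Set} is NP-hard, is W[2]-hard in the solution size $s$, and under ETH has no algorithm running in time $f(s)L^{o(s)}$ for computable $f$ \cite{CFK15}.

\begin{theorem}\label{thm:w2}
For non-degenerate instances of goods, deciding whether there is a proportional fractional fPO allocation with at most $s$ sharings is NP-hard, and W[2]-hard in $s$. Under ETH, it cannot be done in time $f(s)L^{o(s)}$ for any computable $f$.
\end{theorem}
\begin{proof}
Take a family of non-empty sets in which every element occurs. Create an agent $a_S$ for each set $S$, and agents $a_e,d_e$ for each element $e$. Then $n\ge3$. For each pair $e\in S$, create a good $(e,S)$ worth $1$ to $a_S$ and a prime to $a_e$, using distinct primes for distinct pairs. Let $P_e$ be the sum of the primes of $a_e$. Add a good $g_e$ worth $(n-1)P_e$ to $a_e$ and $1$ to $d_e$. No cycle contains a good $g_e$, so unique factorization gives non-degeneracy. The proportional shares of $a_S$, $a_e$ and $d_e$ are $|S|/n\in(0,1]$, $P_e$ and $1/n$.

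Consider a proportional fractional allocation. If $g_e$ is not shared, then $d_e$ holds it, and $a_e$ needs all of her goods $(e,S)$ in full. Each $a_S$ needs part of some $(e,S)$. So the elements $e$ with $g_e$ shared form a hitting set.

Conversely, let $Y$ be a hitting set. For $e\notin Y$, give every $(e,S)$ to $a_e$ and give $g_e$ to $d_e$. For $e\in Y$, give every $(e,S)$ to $a_S$, give a $1/n$ fraction of $g_e$ to $d_e$, and give the rest to $a_e$. This is proportional because $(n-1)^2\ge n$, and it has $|Y|$ sharings. To see that it is fPO, give $a_S$ weight $1$. Give $a_e$ weight $1$ if $e\notin Y$ and $1/P_e$ if $e\in Y$, and let $d_e$ tie with $a_e$ on $g_e$. Hence the least number of sharings equals the least size of a hitting set.
\end{proof}

\begin{theorem}\label{thm:ef}
Deciding whether a non-degenerate instance of goods has an envy-free fPO allocation is NP-hard.
\end{theorem}
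\begin{proof}
We reduce from finding an independent set of size $k\ge2$. The agents are a \textit{collector}, a \textit{rival}, a \textit{keeper} for each vertex and an \textit{observer} for each edge. Every agent except the collector has a personal good worth $3/2$ to her. The collector values the rival's good at $k-\frac12$. Each vertex has a good valued by the collector, by its keeper, and by the observers of its edges. Number these $Q$ agent--good pairs, and give pair $t$ the value $\rho_t$ of Lemma~\ref{lem:rho} for $c_t=2^t$. Then $\rho_t>1$ and $\sum_t(\rho_t-1)<\frac12$. Personal goods lie on no cycle, so the instance is non-degenerate.

In an envy-free allocation the rival holds her personal good. The collector must then hold at least $k$ vertex goods. If two of them formed an edge, its observer would have at most $3/2$ and would envy the collector.

Conversely, give an independent set of size $k$ to the collector, the other vertex goods to their keepers, and the personal goods to their owners. The collector has more than $k$, and values every other bundle below $k$. Everyone else has at least $3/2$, and values every other bundle below $3/2$. The allocation is fPO, with weight $1$ for the collector, $k$ for the rival, $2$ for the keepers who hold a vertex good, and $\frac12$ for all others.
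\end{proof}

\section{Discussion}

We showed that, in non-degenerate additive instances, deciding whether an fPO allocation meets given utility targets is equivalent to solving mean-payoff games. Together with Theorem~\ref{thm:mpg}, this replaces enumeration for a constant number of agents by a polynomial-time algorithm for any number. It adds to the case made for fPO in \cite{GM24}: on almost all instances, fPO allocations can be searched exactly for proportionality and max-min fairness, as well as verified.

Our max-min optimum is taken over fPO allocations, and Example~\ref{ex:small} shows that it can be lower than the unrestricted optimum. The algorithms also rely on numerical logarithms and large circuits, so a direct strongly polynomial algorithm would be of interest. Two further questions are whether the weaker pairwise non-degeneracy of \cite{SS22} suffices for Theorem~\ref{thm:main}, and whether the allocations that it lists can be sampled almost uniformly in polynomial time.

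\end{document}
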